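\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}

\title{Approximately Optimal Intrusion Tolerance for Independent, Progressive Attacks with Shared Unreliable Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze a Markov decision process in which $m$ types of attack run concurrently and are countered by $J$ shared, unreliable responses. We assume that (i)~the types evolve independently, each under its own local defenses, and their costs add, (ii)~shared responses take no time and their outcomes are observed and (iii)~the normal state is the safest one, and an attack only becomes harder to clear as it passes through at most $B$ levels. Although the state space is exponential in $m$, we show that blind timers, together with one controller per type that never looks at the other types, come within a factor $\min\{6J,\,O(B\log(2mJB))\}$ of the optimal long-run cost. The first bound depends on neither the number of types nor the reliability of the responses. For finite models, a policy of this form with factor $O(B\log 2m+\log J)$ is computable in polynomial time, up to an arbitrarily small additive error. For fixed $B$, no polynomial-time algorithm estimates the optimal cost to a better order unless $\mathrm{P}=\mathrm{NP}$. We also give conditions under which the analysis covers imperfect detectors, non-geometric step durations and, for the logarithmic bound, strategic attackers.
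\end{abstract}

\section{Introduction}
An intrusion tolerant system accepts that some attacks will get through, and must decide continually whether to leave them alone, resist them or reset the system. Kreidl \cite{Kre} solved this problem for a single attack, modeled as a three-state Markov decision process (MDP) with unreliable defend and reset actions. He also pointed out what a realistic model must add: several types of attack may be under way at once, and each response may work better against some than against others. Whether the analysis extends to such models was left open. With $m$ types there are already $3^m$ states. The problem also does not split into $m$ small ones, because a reboot is paid for once and acts on every type.

This paper shows that it splits approximately. We study \emph{timer-and-trigger} policies, which resemble the proactive-reactive recovery used in practice \cite{SBC}. The proactive part fires each of $J$ shared responses on a blind schedule. The reactive part gives each attack type its own controller, which may fire a shared response whenever its own type justifies the entire cost.

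We assume independent types with additive costs, instantaneous responses with observed outcomes, and attacks that are progressive, with at most $B$ levels of entrenchment. Such a policy is then within a factor
\[
\min\Bigl\{\,6J,\ \tfrac43(B+1)\log_2(16m^3JB)\Bigr\}
\]
of the best centralized policy (Theorem~\ref{thm:main}). For instance, with one shared defend action and one shared reset action, the factor is at most $12$ for any number of three-state attacks. For finite models a logarithmic factor is also attained in polynomial time, and for fixed $B$ its order matches the hardness of set cover.

The closest guarantees that we know concern covering problems in which service never fails and requests cannot be influenced \cite{GGL,ACKT,MPRS}. Here a centralized controller can do much more. It can steer many attacks toward one common remedy, wait for favorable coincidences, and retry exactly where a response has failed. Our main task is to bound what these abilities are worth.

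Section~\ref{sec:model} presents the model, and Section~\ref{sec:analysis} analyzes it with perfect detectors. Section~\ref{sec:ext} treats extensions and related work, and Section~\ref{sec:conc} concludes.

\section{Main Model}\label{sec:model}
Attack type $i\in\{1,\dots,m\}$ has a countable set of states, one of which is the normal state $N$. It also has a finite set of \emph{local actions}, such as waiting, scanning or killing a process. Action $u$ in state $x$ costs $g_i(x,u)\in[0,g_{\max}]$ and leads to state $y$ with probability $q_i(y|x,u)$.

\emph{Firing} shared response $j\in\{1,\dots,J\}$ costs $c_j>0$. It \emph{clears} a type $i$ in state $x$, that is, returns it to $N$, with probability $p_{ij}(x)$. Otherwise the state is unchanged. Outcomes are independent across types and firings.

In each stage the controller first fires any finite number of responses, one at a time, observing each result. It then picks a local action for every type and pays the sum of their costs, after which the types move independently. All types start in $N$. A policy may use the whole history of all types, and the optimal average cost per stage is
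\[
\lambda^*=\inf_{\text{policies}}\ \limsup_{n\to\infty}\frac1n\,\E[\text{total cost of the first $n$ stages}].
\]
We call the attacks \emph{progressive} when the following two conditions hold. Both are assumed throughout.

\begin{assumption}[Attacks only become harder to clear]\label{as:level}
Every state $x$ of type $i$ has a level $b(x)\in\{1,\dots,B\}$, and $p_{ij}(x)=p_{ij}^{b(x)}$ with $p_{ij}^1\ge\dots\ge p_{ij}^B$. A transition never lowers the level unless it leads to $N$. For every $i$, some $j$ has $p_{ij}^B>0$.
\end{assumption}

\begin{assumption}[The normal state is safest]\label{as:safe}
The states of each type carry a relation $\preceq$ with $N\preceq y$ for all $y$. If $x\preceq y$, then $b(x)\le b(y)$, and for every action $u$ there is an action $u'$ such that (i)~$g_i(x,u')\le g_i(y,u)$ and (ii)~$q_i(\cdot|x,u')$ and $q_i(\cdot|y,u)$ have a coupling supported on pairs related by $\preceq$.
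\end{assumption}

Attacks may therefore branch, stall or be pushed back within a level, and the responses may overlap in any pattern. The expected cost of clearing type $i$ by repeating its most economical response is the \emph{price}
\[
P_i(x)=\min_j\, c_j/p_{ij}(x).
\]
By Assumption~\ref{as:level}, prices are bounded.

As an example, give each type the states $N\preceq A\preceq F$ (normal, under attack, failed) of \cite{Kre}, with its own parameters. It moves from $N$ to $A$ with probability $p_A$ and from $A$ to $F$ with probability $p_F$, and the three states cost $0\le c_A\le c_F$. States $N$ and $A$ form level~1, and $F$ forms level~2. The reset clears the two levels with probabilities $(1,p_R)$, where $p_R>0$, and the defend action does so with probabilities $(p_D,0)$. Both assumptions hold, with $J=B=2$. If instead each type has its own defend as a local action, then $J=1$, and the assumptions hold when $p_A+p_D\le1$. Our timing differs from that of \cite{Kre}, where every action occupies a whole stage.

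\section{Analysis: Perfect Detectors}\label{sec:analysis}
We first define the policies and state the result. After some examples, we prove the bound that is best for few responses, then the logarithmic bound, and finally the algorithmic claim.

\subsection{Characterization of Timer-and-Trigger Policies}
Timers fire at the start of each stage after the first. We use two kinds.
\begin{enumerate}
\item \emph{Poisson timers} with rates $r_j>0$ fire response $j$ a Poisson number of times with mean $r_j$. They cost $\sum_jc_jr_j$ per stage. Type $i$ in state $y$ survives them with probability
\[
\beta_i(y)=\exp\bigl(-\rho_i^{b(y)}\bigr),\qquad\text{where }\rho_i^b=\sum_jp_{ij}^br_j .
\]
\item \emph{Mixed timers} with budget $M>0$ keep a phase $\phi\in\prod_j[0,c_j)$, which is initially uniform and advances each stage to $\phi'_j=(\phi_j+M)\bmod c_j$. As it advances, response $j$ is fired $n_j=\lfloor(\phi_j+M)/c_j\rfloor$ times, plus a Poisson number of times with mean $M/c_j$. These timers cost $2JM$ per stage. With $0^0=1$, the survival probability is
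\[
\beta_i(y,\phi)=\prod_j\bigl(1-p_{ij}(y)\bigr)^{n_j}\exp\bigl(-p_{ij}(y)M/c_j\bigr).
\]
\end{enumerate}
In both cases $\beta_i$ is nondecreasing in the level and at most some $\bar\beta<1$. For Poisson timers the phase is to be ignored below.

The controller of type $i$ acts as though its type were alone, with the timers free of charge. Its optimality equations are
\begin{equation}\label{eq:local}
\begin{aligned}
Q_i(x,u,\phi)&=g_i(x,u)+\sum_yq_i(y|x,u)\,\beta_i(y,\phi)\,h_i(y,\phi'),\\
\lambda_i(\phi)&=\min_uQ_i(N,u,\phi),\\
h_i(x,\phi)&=\min\Bigl\{P_i(x),\ \min_uQ_i(x,u,\phi)-\lambda_i(\phi)\Bigr\}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:local}
Equations \eqref{eq:local} have a unique bounded measurable solution, which for Poisson timers is continuous in $r$. For all $x$, $u$ and $\phi$,
\begin{equation}\label{eq:sub}
0=h_i(N,\phi)\le h_i(x,\phi)\le P_i(x),\qquad \lambda_i(\phi)\ge0,\qquad h_i(x,\phi)+\lambda_i(\phi)\le Q_i(x,u,\phi).
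\end{equation}
\end{lemma}
\begin{proof}
View \eqref{eq:local} as a map on bounded measurable functions vanishing at $N$, with norm $\sup_\phi(\sup_xh-\inf_xh)$. Suppose two inputs differ at phase $\phi'$ by amounts in an interval $I\ni0$. Then the values of $\min_uQ_i$ differ by amounts in $\bar\beta I$. Subtracting $\lambda_i$ translates this interval to another one containing $0$, and taking the minimum with $P_i$ keeps the differences inside it. So the map is a contraction, which gives existence, uniqueness and continuity.

If $h$ is nondecreasing along $\preceq$, then $h\ge0$, and $\beta_ih$ is nondecreasing too. By Assumption~\ref{as:safe}, so are $\min_uQ_i$ and $P_i$. The map thus preserves the closed set of nondecreasing functions, so $h_i\ge0$. The rest of \eqref{eq:sub} is immediate.
\end{proof}

The \emph{timer-and-trigger policy} runs each stage as follows. After the timers have fired, the types take turns in a fixed order. If $h_i(x_i,\phi)=P_i(x_i)$ at its turn, type $i$ \emph{triggers}: it fires its most economical response until it is cleared. After all turns, every type takes an action minimizing its own $Q_i$. Define
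\[
\Lambda=\sum_i\E_\phi\lambda_i(\phi),\qquad U=(\text{timer cost per stage})+\Lambda .
\]

\begin{lemma}\label{lem:upper}
The timer-and-trigger policy has average cost at most $U$. This remains true if \eqref{eq:local} is solved with upper bounds on the survival probabilities that are nondecreasing in the level and bounded away from $1$.
\end{lemma}
\begin{proof}
Consider the bounded quantity $H=\sum_ih_i(x_i,\phi)$. A trigger by type $i$ costs $P_i(x_i)$ in expectation. It lowers $H$ by at least this amount, since clearing other types cannot raise $H$. After all turns, every type satisfies $h_i=\min_uQ_i-\lambda_i$. Hence the local costs plus the value of $H$ after the next timer firings have conditional expectation at most $H+\sum_i\lambda_i(\phi)$. Now sum over stages, noting that the phase stays uniform.
\end{proof}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, under Assumptions~\ref{as:level} and~\ref{as:safe}, the following hold for every $\varepsilon\in(0,1)$.
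\begin{enumerate}
\item[(a)] There are mixed timers with $U\le6J\lambda^*+\varepsilon$.
\item[(b)] There are Poisson timers with $U\le\frac43(B+1)\log_2(16m^3JB)\,\lambda^*+\varepsilon$.
\item[(c)] If the state sets are finite and the data rational, one can compute Poisson timers, local controllers and a bound $U$ on their average cost with
\[
U\le O(B\log2m+\log J)\,\lambda^*+\varepsilon .
\]
The running time is polynomial in $\log(1/\varepsilon)$ and in the total size of the separate descriptions of the types and responses.
\end{enumerate}
\end{theorem}

For the proofs, fix a sequence of policies and horizons $n\to\infty$ whose expected cost per stage tends to $\lambda^*$. Along a subsequence, the expected local cost per stage tends to some $G$, and the expected number of firings of $j$ per stage tends to some $f_j$. Thus
\begin{equation}\label{eq:freq}
G+\sum_jc_jf_j=\lambda^* .
\end{equation}

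\subsection{Some First Insights}
Each example here has two states per type, one level, no choice of local action, and responses of unit cost with $p_{ij}\in\{0,1\}$.

Neither half of the policy can be dropped. Take one type that fails with probability $\delta$ per stage and then costs $1/\delta$ per stage until cleared. Every blind schedule pays at least $1$ per stage, whereas triggering pays $\delta$. Conversely, take $m$ types that are each attacked with probability $1/2$ in every stage, regardless of the past, at a cost of $1/2$. Let one response clear them all. No local controller ever triggers, so without timers the cost is $m/4$, whereas firing in every stage costs $1$.

The logarithm in part (c) cannot be avoided. Given an instance of set cover, make each element a type that fails in every stage and costs $J$ if left uncleared. Make each set a response. Then $\lambda^*$ is the size of the smallest cover. For every $\delta>0$, approximating this within $(1-\delta)\ln n$ on instances of size $n$ is NP-hard \cite{DS}. Since $U\ge\lambda^*$, part (c) estimates $\lambda^*$ to the best possible order for fixed $B$, unless $\mathrm{P}=\mathrm{NP}$.

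Some dependence on $J$ is needed even with unlimited computation. Take $k^2$ types, each failing with probability $1/k$ per stage and then costing $2$ per stage, with one response for each set of $k$ types. Covering the failures $k$ at a time shows $\lambda^*\le2$. Under a timer-and-trigger policy, every failed type is either cleared before its turn or triggers. Whether a type is covered before its turn is independent of its own state. If $d$ is the expected number of firings in a stage, counting failures therefore gives $k\le kd/k+d$. So the loss is at least $k/4=\Omega(\log J/\log\log J)$.

\subsection{The Case of Few Responses}
This subsection proves Theorem~\ref{thm:main}(a). We run an arbitrary centralized policy and keep an account of \emph{debts}, which grow at the rate $\Lambda$ predicted by the local problems. We then construct a bounded potential that the debts push up and that only real spending can bring down.

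\paragraph{The potential.}
Let $\mathcal S$ be the set of convex nonincreasing functions on $[0,\infty)$ that tend to $0$ and have slope at least $-1$. Each $s\in\mathcal S$ has the form $s(v)=\E(V-v)^+$ for a nonnegative random variable $V$, with $\Pr(V>v)=-s'(v+)$. (This is the stop-loss transform; see \cite{MS}.) Taking the $V_i$ independent, put
\[
\Phi(s_1,\dots,s_m)=\E\max_iV_i .
\]
If $R_i$ is the maximum of the other variables (zero when $m=1$), then
\begin{equation}\label{eq:marg}
\Phi=\E R_i+\E s_i(R_i).
\end{equation}
So $\Phi$ is nondecreasing and affine in each $s_i$. In particular, when the $s_i$ change independently, we may replace each by its mean in computing $\E\Phi$. Shifting every argument by $a\ge0$ gives $\E(\max_iV_i-a)^+$, whence
\begin{equation}\label{eq:shift}
a\Pr\bigl(\max_iV_i>a\bigr)\ \le\ \Phi(s)-\Phi\bigl(s(\cdot+a)\bigr)\ \le\ a .
\end{equation}

\paragraph{The shape of a debt.}
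For $p\in(0,1]$, $c>0$ and $\phi\in[0,c)$, let
\[
\tau_\phi(v)=(1-p)^{\lfloor(v-\phi)^+/c\rfloor},\qquad
\sigma_\phi(v)=\frac1{\phi+c/p}\int_v^\infty\tau_\phi .
\]
For $p=0$ put $\sigma_\phi\equiv1$. This function has four properties, all trivial when $p=0$.
\begin{itemize}
\item It is convex and nonincreasing, with $\sigma_\phi(0)=1$ and slope at least $-p/c$.
\item It is nonincreasing in $p$. Indeed, it is the tail of a density proportional to $\tau_\phi$, and raising $p$ multiplies $\tau_\phi$ by a nonincreasing function of $v$.
\item It satisfies $\sigma_\phi(v+2c)\le(1-p)\sigma_\phi(v)$, because $\tau_\phi$ does.
\item If $\phi+M=nc+\phi'$ with $n$ an integer and $\phi'\in[0,c)$, then
\[
\sigma_{\phi'}(v+M)\ge(1-p)^n\exp(-pM/c)\,\sigma_\phi(v).
\]
Indeed, $\tau_{\phi'}(v+M)=\tau_\phi(v+nc)\ge(1-p)^n\tau_\phi(v)$, and $\phi'+c/p\le(\phi+c/p)(1+pM/c)$.
\end{itemize}
For a given type, let $t_{x,\phi}$ be the product over $j$ of these functions with parameters $(p_{ij}(x),c_j,\phi_j)$. It is convex, decreases from $1$ to $0$ and has slope at least $-J/P_i(x)$. It is nondecreasing in the level of $x$, and
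\begin{align}
t_{x,\phi}(v+2c_j)&\le\bigl(1-p_{ij}(x)\bigr)\,t_{x,\phi}(v),\label{eq:fire}\\
t_{x,\phi'}(v+M)&\ge\beta_i(x,\phi)\,t_{x,\phi}(v).\label{eq:grow}
\end{align}

\paragraph{The account.}
Solve \eqref{eq:local} for mixed timers with budget $M$. These timers are not fired; they enter only the bookkeeping. When in state $x$, type $i$ carries a debt $X_i(\phi)\in[0,h_i(x,\phi)]$ for \emph{every} phase $\phi$, initially zero. Its argument in the potential is
\[
s_i=\frac1J\,\E_\phi\bigl[X_i(\phi)\,t_{x,\phi}\bigr],
\]
where $\phi$ is uniform. This lies in $\mathcal S$ because $X_i\le P_i(x)$. Also $\Phi\le\sum_is_i(0)$ is bounded.

When a type is cleared, we set its debts to zero. A firing of $j$ therefore replaces $s_i$, in the mean, by $(1-p_{ij})s_i$. By \eqref{eq:fire} this is at least $s_i(\cdot+2c_j)$. By \eqref{eq:shift}, \emph{the firing lowers $\Phi$ by at most $2c_j$ in expectation.}

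Now suppose that type $i$ takes action $u$ in state $x$ and moves to $y$. Writing $g_i=g_i(x,u)$, put
\[
\theta^0(\phi)=\frac{X_i(\phi)}{Q_i(x,u,\phi)},\qquad
\theta^1(\phi)=\frac{\lambda_i(\phi)}{Q_i(x,u,\phi)},
\]
with both zero if $Q_i=0$. By \eqref{eq:sub}, $\theta^0+\theta^1\le1$. We define the new debt at phase $\phi'$ to be $(\theta^0(\phi)+\theta^1(\phi))\,h_i(y,\phi')$. Let $\hat s_i$ be the new argument averaged over $y$. Then $\hat s_i(\cdot+M)=s_i^0+s_i^1$, where
\[
s_i^k(v)=\frac1J\,\E_\phi\Bigl[\theta^k(\phi)\sum_yq_i(y|x,u)\,h_i(y,\phi')\,t_{y,\phi'}(v+M)\Bigr],\qquad k=0,1,
\]
and both parts lie in $\mathcal S$. Only states $y\ne N$ contribute, and for these $t_{y,\phi}\ge t_{x,\phi}$ by Assumption~\ref{as:level}. By \eqref{eq:grow} and \eqref{eq:local}, the inner sum is thus at least $(Q_i-g_i)\,t_{x,\phi}(v)$. Consequently
\begin{equation}\label{eq:parts}
s_i^0(v)\ge s_i(v)-\frac{g_i\,\E_\phi\theta^0}J\quad\text{for all }v,
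\qquad
s_i^1(0)\ge\frac{\E_\phi\lambda_i-g_i\,\E_\phi\theta^1}J .
\end{equation}

Let $\pi$ be the probability that all the $V_i$ vanish under the arguments $s_i^0+s_i^1$. We pass from $s$ to $\hat s$ in three steps.
\begin{enumerate}
\item Replace each $s_i$ in turn by $s_i^0$. By \eqref{eq:marg} and \eqref{eq:parts}, the $i$th replacement loses at most $g_i\E_\phi\theta^0/J$.
\item Add each $s_i^1$ in turn. An addition can only lower the probability that a variable vanishes, so $\Pr(R_i=0)\ge\pi$ throughout. By \eqref{eq:marg}, the $i$th addition gains at least $\pi s_i^1(0)$.
\item Undo the shift by $M$. By \eqref{eq:shift}, this gains at least $(1-\pi)M$.
\end{enumerate}
Altogether, the transitions of one stage raise $\Phi$ in expectation by at least
\[
\pi\frac\Lambda J+(1-\pi)M-\frac1J\sum_ig_i\ \ge\ \min\Bigl\{\frac\Lambda J,M\Bigr\}-\frac1J\sum_ig_i .
\]
Since $\Phi$ is bounded, averaging over stages along the sequence defining \eqref{eq:freq} gives
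\[
\min\{\Lambda/J,\,M\}\le G/J+2\sum_jc_jf_j\le2\lambda^* .
\]
Take $M=2\lambda^*+\varepsilon/(2J)$. Then $\Lambda\le2J\lambda^*$, and so $U=2JM+\Lambda\le6J\lambda^*+\varepsilon$. This proves part (a).\qed

\subsection{The General Case}
With many responses, giving each the same budget is wasteful. For Poisson timers, define the \emph{worth} of response $j$ as
\[
w_j(r)=\sum_{i,b}p_{ij}^b\,\frac{\lambda_i}{\rho_i^b},\qquad\text{so that}\qquad\sum_jr_jw_j(r)=B\Lambda .
\]
The next lemma says that, up to logarithms, a firing cannot save more on average than its worth plus its cost, however cleverly it is timed.

\begin{lemma}\label{lem:key}
Let $r>0$. Solve \eqref{eq:local} with any survival factors $\beta_i^b\in[0,1)$ that are nondecreasing in $b$ and satisfy $\beta_i^b\le\max\{2^{-\rho_i^b},1/m\}$. Then
\[
\tfrac34\Lambda\ \le\ G+\sum_jf_j\bigl[\,3w_j(r)\log_2m+c_j\log_2(16JB)\bigr].
\]
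\end{lemma}
\begin{proof}
Run any policy of finite expected cost for $n$ stages. A \emph{step} is either one firing or the joint transition that ends a stage.

\emph{Claims.} For each type $i$ and each $s\le n$ we define a claim $Y_{is}$. It equals $\lambda_i$ until it is \emph{issued}, just before the transition of stage $s$. When type $i$ moves from $x$ to $y$ under action $u$, its issued claims are multiplied by $\beta_i(y)h_i(y)/Q_i(x,u)$, or by zero if $Q_i=0$. When a firing clears the type, its issued claims are \emph{destroyed}, that is, set to zero.

By induction and \eqref{eq:sub}, the issued claims of type $i$ total at most $h_i(x)+\lambda_i\le Q_i(x,u)$ just before a transition, and at most $\beta_i(y)h_i(y)$ just after it. A transition multiplies them by $1-g_i/Q_i$ in the mean, so it lowers their expected total by at most $g_i$.

Each claim is a bounded nonnegative supermartingale. Given the past and the controller's choice, the types move independently in every step. Hence a product over distinct types of factors, each a nonnegative combination of $1$ and that type's claims, is also a supermartingale.

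\emph{Old claims.} Let $T_i^b=\lfloor(\log_2m)/\rho_i^b\rfloor$, so that $(\beta_i^b)^{T_i^b+1}\le1/m$. Write $T_i$ for its value at the current level of type $i$. During the firings of stage $t$, call an issued claim $Y_{is}$ \emph{young} if $1\le t-s\le T_i$, and \emph{old} otherwise.

Let $x_v$ be the state of type $i$ at the start of stage $v$. Since $h_i\le Q_i$, the claims issued up to stage $s<t$ total at most $\beta_i(x_{s+1})\cdots\beta_i(x_t)\,h_i(x_t)$. If this total is nonzero, the type has not been in $N$ since the transition of stage $s$. Its level has therefore not fallen, and each factor is at most $\beta_i(x_t)$. So the old claims of type $i$ total at most $P_i/m$. Because $p_{ij}P_i\le c_j$, a firing of $j$ destroys old claims of expected total at most $c_j$.

\emph{Young claims of uncrowded types.} Let $D_{ij}\in[0,c_j]$ be the current $p_{ij}$ times the total of the young claims of type $i$. This is the expected amount of them that a firing of $j$ destroys. Put
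\[
\Theta_j=3w_j\log_2m+c_j\log_2(4JB),
\]
and call type $i$ \emph{$j$-crowded} if
\[
\sum_{k\ne i:\ T_k\ge T_i}D_{kj}>\Theta_j .
\]
Among the types that are not $j$-crowded, consider one with the smallest $T_i$. Applying the definition to it shows that their $D_{ij}$ sum to at most $\Theta_j+c_j$.

\emph{Young claims of crowded types.} Fix a claim $Y_{is}$. For each $j$ and $b$, define
\[
Z_{jb}=\prod_{k\ne i}\Bigl(1+\frac1{c_j}\sum_{b':\ T_k^{b'}\ge T_i^b}p_{kj}^{b'}\sum_{s':\ |s'-s|<T_k^{b'}}Y_{ks'}\Bigr).
\]
The innermost sum has at most $2T_k^{b'}$ terms. Initially, therefore,
\[
Z_{jb}\le\exp\Bigl(\frac{2w_j\log_2m}{c_j}\Bigr)\le\frac{2^{\Theta_j/c_j}}{4JB}.
\]
So $W=Y_{is}\sum_{j,b}2^{-\Theta_j/c_j}Z_{jb}$ is a nonnegative supermartingale with initial value at most $\lambda_i/4$.

Let $\nu$ be the first moment at which $Y_{is}$ is young and type $i$ is $j$-crowded for some $j$. Let $b$ be the level of type $i$ at that moment. If $T_k\ge T_i$ then, every young claim $Y_{ks'}$ has $|s'-s|<T_k$. The $k$th factor of $Z_{jb}$ is thus at least $1+D_{kj}/c_j\ge2^{D_{kj}/c_j}$. It follows that $Z_{jb}\ge2^{\Theta_j/c_j}$, and so $W\ge Y_{is}$ at time $\nu$. Optional stopping gives
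\[
\E[Y_{is}(\nu);\ \nu<\infty]\le\lambda_i/4 .
\]
A claim plus the amount of it already destroyed is also a supermartingale. Hence the expected amount of $Y_{is}$ destroyed from time $\nu$ onward is at most $\lambda_i/4$.

\emph{Balance.} The claims total $n\Lambda$ at the start, and at most $\sum_i\sup P_i$ at the end. In expectation, transitions remove at most the local costs paid. Each firing of $j$ destroys at most $\Theta_j+2c_j$ in old or uncrowded claims. All other destruction totals at most $n\Lambda/4$. Dividing by $n$ and passing to the limit that defines \eqref{eq:freq} proves the lemma.
\end{proof}

To prove Theorem~\ref{thm:main}(b), we choose the rates so that each response in use is worth what it costs. This is the analog of Samuelson's rule for public goods \cite{Sam}. On the cube $[\delta,R]^J$, send $r_j$ to $r_j+w_j(r)-c_j$, clipped to $[\delta,R]$. This map is continuous by Lemma~\ref{lem:local}, so Brouwer's theorem gives a fixed point. There, $w_j\le c_j$ unless $r_j=R$, and $w_j\ge c_j$ unless $r_j=\delta$.

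Now $r_jw_j\le B\Lambda$, and $\Lambda$ is bounded uniformly in $r$. So $r_j=R$ is impossible for large $R$. Lemma~\ref{lem:key} and \eqref{eq:freq} then give $\frac34\Lambda\le\log_2(16m^3JB)\,\lambda^*$. Moreover,
\[
U=\sum_jc_jr_j+\Lambda\le(B+1)\Lambda+\delta\sum_jc_j .
\]
Taking $\delta$ small proves part (b).\qed

\subsection{Computing the Timers}
For part (c) we avoid the fixed point. Instead we use the ellipsoid method in the ``round or cut'' manner of \cite{CFLP}. Suppose an oracle either accepts a query point or separates it from a convex body. If the body lies in a known box and has a known lower bound on its volume, the method reaches acceptance in a number of queries polynomial in the dimension and the bit lengths of these bounds \cite{GLS}.

Let $\ell=\lceil\log_22m\rceil$ and $\kappa=\lceil\log_2(16JB)\rceil$, and use the rational factors $\beta_i^b=(1+\rho_i^b/\ell)^{-\ell}$. They lie between $\exp(-\rho_i^b)$ and $\max\{2^{-\rho_i^b},1/m\}$, so Lemmas~\ref{lem:upper} and~\ref{lem:key} both apply. For every $r>0$,
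\begin{equation}\label{eq:cut}
\tfrac34\Lambda\le\kappa\lambda^*+3\ell\,w(r)\cdot f .
\end{equation}
For given $r$, equations \eqref{eq:local} are solved by linear programming, as usual for a finite MDP. One maximizes first $\lambda_i$ and then $\sum_xh_i(x)$, subject to \eqref{eq:sub}.

Suppose that $z\ge\lambda^*$ is a positive guess. The unknown box
\[
\{v:\ z/J\le c_j(v_j-f_j)\le2z/J\ \text{ for all }j\}
\]
has known volume. It lies in the region where $c\cdot v\le3z$ and $c_jv_j\ge z/J$ for all $j$. A query $v$ outside this region is cut off by a violated constraint. For a query inside it, take $r=12\ell Bv$, so that $3\ell\,w(r)\cdot v=\Lambda/4$.

If $\Lambda\le4\kappa z$, accept; then $U\le(36\ell B+4\kappa)z$. Otherwise \eqref{eq:cut} gives $3\ell\,w(r)\cdot f>\Lambda/2$. Since $w(r)\ge0$, the vector $w(r)$ then separates $v$ from the box.

Acceptance therefore occurs within a known polynomial number of steps whenever $z\ge\lambda^*$. Put $z_0=\varepsilon/(36\ell B+4\kappa)$, with $\varepsilon$ taken rational, and run that many steps for each of $z=z_0,2z_0,4z_0,\dots$. The first acceptance has $z\le\max\{z_0,2\lambda^*\}$. As $\lambda^*\le mg_{\max}$, it comes after polynomially many guesses. This proves part (c).\qed

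\section{Extensions and Related Work}\label{sec:ext}
The bounds in parts (a) and (b) do not depend on the number of local states. This lets us address the other extensions proposed in \cite{Kre}, before comparing with earlier work.

\subsection{Imperfect or Controllable Detectors}
Let each type have finitely many hidden states and its own detector, with finitely many outputs whose distribution may depend on the local action. Suppose that detector noise is independent across types, and that each type's level and each clearing are observed. Under any centralized policy the posterior is then a product of local posteriors. Taking these as the local states gives an instance of our model. Parts (a) and (b) therefore hold against the best policy that fuses all detector outputs, provided that the local posteriors satisfy Assumptions~\ref{as:level} and~\ref{as:safe}.

Likelihood-ratio orders \cite{Lov} are the natural way to check this. Consider the three-state example with local defends and an observed failure state, and suppose that
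\[
p_Ap_D\le(1-p_A)(1-p_D)(1-p_F).
\]
Order the posteriors by the probability of $A$, with $F$ on top. Under either action, the expected cost and the chance of failing are nondecreasing in this order. By the displayed inequality, so is the predicted probability of $A$ given no failure. For any detector, a larger predicted probability gives a stochastically larger posterior. Both assumptions thus hold. With a single shared reset, fusing the detectors of different types saves at most a factor of $6$.

\subsection{Non-Geometric Step Durations}
Semi-Markov attacks with integer durations are covered by adding to the state the time spent in the current step. Suppose, for example, that there is no choice of local action, and that an attack is a series of steps with nondecreasing costs and levels. If every duration has a nondecreasing hazard rate, the lexicographic order on (step, elapsed time) satisfies Assumption~\ref{as:safe}. The factors in parts (a) and (b) are the same however finely time is discretized.

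\subsection{Strategic Attackers}
Return to perfect detectors, and let one attacker who sees everything choose a move for each type from a finite set, simultaneously with the local actions. Costs and transitions depend on both choices. Suppose that Assumption~\ref{as:level} holds for all moves. Suppose also that Assumption~\ref{as:safe} holds whenever the same move is made at $x$ and $y$, with $u'$ not depending on that move. Then part (b) holds for worst-case costs.

To see this, replace $\min_u$ in \eqref{eq:local} by the value of the matrix game, following Shapley \cite{Sha}. The proof of Lemma~\ref{lem:local} is unchanged. With minimax mixed actions, Lemma~\ref{lem:upper} bounds the cost by $U$ against every attacker. Choose $r$ as in the proof of part (b), and let the attacker play each type's maximin mixed move independently. The defender now faces an MDP in which \eqref{eq:sub} holds for the averaged costs and transitions. Apart from Assumption~\ref{as:level}, that is all Lemma~\ref{lem:key} uses. So the bound of part (b) holds with $\lambda^*$ equal to the optimal cost against this one attacker, which is at most the minimax cost.

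\subsection{Other Problems with Shared Actions}
In intrusion tolerance, Sousa et al.\ \cite{SBC} combine periodic and triggered recoveries. Hammar and Stadler \cite{HS} prove threshold structure for the recovery of a single node. Hammar and Li \cite{HL} handle many replicas by rollout, with conditions for approximate cost improvement.

Letting each component treat shared actions as free Poisson opportunities goes back to Silver's heuristic for joint replenishment \cite{Sil}. Atkins and Iyogun \cite{AI} study periodic policies for that problem, and obtain lower bounds by splitting the shared cost. For the related literature on multi-component maintenance, see \cite{ZX}. Approximation algorithms for restless bandits \cite{GMS} address a different coupling, in which components compete for an action instead of sharing it.

The closest results concern covering. Grandoni et al.\ \cite{GGL} obtain a factor $O(\log mJ)$ for one round of stochastic set cover in which each element's set is fixed in advance. Part (b) is a dynamic, controlled and unreliable counterpart of their theorem. Azar et al.\ \cite{ACKT} obtain a product of two logarithms for set cover with delay under adversarial arrivals. Mari et al.\ \cite{MPRS} obtain a constant for Poisson requests with linear delay costs on a tree, also by combining periodic and immediate service. These works compare against an offline optimum, a stronger benchmark than ours, so Theorem~\ref{thm:main} does not subsume them. On the other hand, none of them allows services that fail, requests that become entrenched, or local control of the request process.

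\section{Conclusion}\label{sec:conc}
For independent progressive attacks, the single-attack analysis extends to any number of concurrent types at a bounded loss. Each type makes its own choice among waiting, defending and resetting, while proactive timers supply the responses that no single type would pay for. We do not claim that the constants are sharp, and the best bound depending on $J$ alone is only known to lie between $\Omega(\log J/\log\log J)$ and $6J$. Our proofs also do not cover attacks that assist one another, or shared responses whose success is hidden. These cases remain open.

\begin{thebibliography}{99}
\bibitem{AI} D. Atkins and P. Iyogun. Periodic versus ``can-order'' policies for coordinated multi-item inventory systems. \emph{Management Science} 34, 1988.
\bibitem{ACKT} Y. Azar, A. Chiplunkar, S. Kutten and N. Touitou. Set cover with delay -- clairvoyance is not required. \emph{ESA}, 2020. arXiv:1807.08543.
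\bibitem{CFLP} R. Carr, L. Fleischer, V. Leung and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. \emph{SODA}, 2000.
\bibitem{DS} I. Dinur and D. Steurer. Analytical approach to parallel repetition. \emph{STOC}, 2014.
\bibitem{GGL} F. Grandoni, A. Gupta, S. Leonardi, P. Miettinen, P. Sankowski and M. Singh. Set covering with our eyes closed. \emph{SIAM Journal on Computing} 42, 2013.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{GMS} S. Guha, K. Munagala and P. Shi. Approximation algorithms for restless bandit problems. \emph{Journal of the ACM} 58, 2010.
\bibitem{HL} K. Hammar and Y. Li. Recovery control in replicated systems through autonomous multiagent rollout. arXiv:2607.11187, 2026.
\bibitem{HS} K. Hammar and R. Stadler. Intrusion tolerance for networked systems through two-level feedback control. \emph{DSN}, 2024. arXiv:2404.01741.
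\bibitem{Kre} O. P. Kreidl. A Markov decision process model for intrusion tolerance problems. arXiv:2509.07919, 2025.
\bibitem{Lov} W. Lovejoy. Some monotonicity results for partially observed Markov decision processes. \emph{Operations Research} 35, 1987.
\bibitem{MPRS} M. Mari, M. Paw{\l}owski, R. Ren and P. Sankowski. Online multi-level aggregation with delays and stochastic arrivals. arXiv:2404.09711, 2024.
\bibitem{MS} A. M\"uller and D. Stoyan. \emph{Comparison Methods for Stochastic Models and Risks}. Wiley, 2002.
\bibitem{Sam} P. Samuelson. The pure theory of public expenditure. \emph{Review of Economics and Statistics} 36, 1954.
\bibitem{Sha} L. Shapley. Stochastic games. \emph{Proceedings of the National Academy of Sciences} 39, 1953.
\bibitem{Sil} E. Silver. A control system for coordinated inventory replenishment. \emph{International Journal of Production Research} 12, 1974.
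\bibitem{SBC} P. Sousa, A. Bessani, M. Correia, N. Neves and P. Ver\'{\i}ssimo. Highly available intrusion-tolerant services with proactive-reactive recovery. \emph{IEEE Transactions on Parallel and Distributed Systems} 21, 2010.
\bibitem{ZX} Z. Zhu and Y. Xiang. Condition-based maintenance for multi-component systems: modeling, structural properties, and algorithms. arXiv:1907.01031, 2019.
\end{thebibliography}
\end{document}
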